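\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\def\E{{\mathbf E}}
\def\P{{\mathbf P}}
\def\I{{\mathbb I}}
\def\C{{\mathcal C}}
\def\D{{\mathcal D}}
\def\M{{\mathcal M}}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\renewcommand{\thelemma}{A\arabic{lemma}}

\title{Generalized Mondrian Forests with a Fixed Lifetime\\ Adapt to Sparsity in Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generalized Mondrian forest minimizes a loss over $[-\beta,\beta]$ in each leaf and averages $B$ trees. Existing theory lets the lifetime of the trees diverge and uses the threshold $\beta$ as a technical safeguard. This paper asks whether the threshold can do the work of the lifetime. For the logistic loss it can, and it also removes the curse of dimensionality. We fix the lifetime at $1/d$, so that a tree has fewer than three leaves on average, and no split looks at the data. If the label is a monotone function of $s\ge2$ unknown variables out of $d$, the classification error is at most $c\,d\min\{n,\beta,B\}^{-1/s}$. The order in $n$, $\beta$ and $B$ is exact, and it is minimax when $\beta,B\ge n$. Mondrian forests with bounded leaf values cannot beat $n^{-1/d}$ with any lifetime. We also treat other decision boundaries and noisy labels, and determine exactly when a fixed lifetime is consistent under arbitrary noise.
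\end{abstract}

\section{Introduction}

Random Forests \citep{breiman2001random} often work well when most predictors are irrelevant. The usual explanation is that their splits are chosen with the help of the labels. Purely random forests draw their splits independently of the data, so they are not expected to share this ability.

The best understood of them is the Mondrian forest \citep{roy2008,laksh2014}, whose complexity is set by a lifetime $\lambda$. \citet[Proposition 1]{mourtada2017} proved that the majority vote of Mondrian trees with a fixed lifetime is inconsistent, even for noiseless labels. With $\lambda\to\infty$, Mondrian forests are minimax over H\"older classes \citep{mourtada2020}, after debiasing if the smoothness is high \citep{cattaneo2023}. The exponents in these rates deteriorate with the dimension $d$, or with the dimension of the support of the predictors \citep{oreillytran}. To our knowledge, all rates for such forests that depend only on the number of relevant variables need the splits to favor those variables, through prior knowledge or a preliminary estimate \citep{biau2012,oreilly2024,baptista2024}.

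\citet{zhan2024} extended Mondrian forests to general convex losses. Each leaf minimizes the empirical loss over an interval $[-\beta,\beta]$, and the leaf values are averaged. They bound the risk of the forest by that of one tree, so their results also need $\lambda\to\infty$. For the logistic loss they take $\beta\asymp\ln n$. With this loss, however, the threshold has a statistical role. A nonempty leaf whose labels all agree votes $\pm\beta$, while any other leaf votes at most $\ln n$ in absolute value. This suggests a question: \emph{can one keep the trees small and let the threshold grow instead of the lifetime?} Our answer has three parts.

\begin{itemize}
\item First, with $\lambda=1/d$ and $\beta,B\ge n$, the forest has error $O(d\,n^{-1/s})$ when the label is a monotone function of $s\ge2$ variables. It uses no information about $s$, the variables or the directions of monotonicity. The rate $n^{-1/s}$ is minimax, with no logarithmic loss, and we find the exact order of the error for all $\beta$ and $B$ (Theorem \ref{th:rate}).
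\item Second, no choice of lifetime reproduces this gain. With the squared loss, majority votes, or the logistic loss with $\beta\asymp\ln n$, the error is at least $n^{-1/d}$ up to logarithms when a single variable matters. All local averaging rules need exponentially many observations in $d$ on problems where the forest needs polynomially many (Theorem \ref{th:bounded}).
\item Third, under arbitrary label noise and a bounded density, a fixed lifetime is consistent if and only if $d\ge2$ and $\min\{\beta,B\}\gg n^2/(\ln n)^{d-1}$ (Theorem \ref{th:noise}). For one-sided and symmetric noise, small modifications give polynomial rates whose exponents do not involve $d$ (Section \ref{sec:ex}).
\end{itemize}

Several ingredients have a history. Log-odds leaf values, and the need to limit them on pure leaves, appear in \citet{schapire1999}. Voting by regions that favor one label is the basis of stochastic discrimination \citep{kleinberg1996} and of the logical analysis of data \citep{boros2000}, both of which select their regions using the labels. \citet{biau2008} showed that averaging can make inconsistent rules consistent. The factor $(\ln n)^{d-1}$ in Theorem \ref{th:noise} has the same origin as for layered nearest neighbors \citep{biaudevroye2010}; see also \citet{arnould2023}. Finally, adaptation to the relevant variables is known for penalized empirical risk minimization, for example over dyadic trees \citep{scott2006}. What is new here is that a forest achieves it with no search over variables or partitions.

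\section{Background and Preliminaries}

\subsection{Task in statistical learning}

Let $\D_n=\{(X_i,Y_i)\}_{i=1}^n$ be i.i.d.\ copies of $(X,Y)\in[0,1]^d\times\{-1,1\}$, where $X$ has density $f$. Write $\eta(x)=\P(Y=1|X=x)$ and $\mu_\pm(A)=\P(X\in A,Y=\pm1)$. Put $\sgn(v)=1$ for $v>0$ and $\sgn(v)=-1$ otherwise, and let $g=\sgn(2\eta-1)$ be the Bayes classifier. An estimator $\hat h$ is judged by
\[
\Err(\hat h):=\P\big(\sgn\hat h(X)\ne g(X)\big),
\]
where the probability covers $X$, the data and the trees. This quantity bounds the excess classification risk, and it is the misclassification probability when $Y=g(X)$.

For $S\subseteq\{1,\dots,d\}$, we write $x_S=(x_j)_{j\in S}$. A box is a product of intervals, and $|A|$ is the volume of $A$.

\subsection{Mondrian partitions}

The Mondrian process cuts each cell at a rate equal to the sum of its side lengths. The side is chosen in proportion to its length and the position is uniform. Stopping at time $\lambda$ gives the partition $MP(\lambda,[0,1]^d)$. We use two facts from \citet[Propositions 1 and 2]{mourtada2020}. The expected number of cells is $(1+\lambda)^d$, and the cell containing $x$ is distributed as
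\begin{equation}\label{cell}
\C(x)=\prod_{j=1}^d[x_j-a_j,\,x_j+a_j'],\qquad a_j=\frac{E_j}{\lambda}\wedge x_j,\quad a_j'=\frac{E_j'}{\lambda}\wedge(1-x_j),
\end{equation}
where the $E_j,E_j'$ are independent standard exponential variables. In particular, $\P(x'\in\C(x))=e^{-\lambda\|x-x'\|_1}$. We denote the side lengths by $W_j=a_j+a_j'$.

\section{Methodology}

We use the estimator of \citet{zhan2024} with the logistic loss $\ell(v,y)=\ln(1+e^{-yv})$ and a threshold $\beta\ge1$. If a cell $\C$ contains $N_+$ positive and $N_-$ negative observations, its value is
\[
\hat c(\C)=\arg\min_{|v|\le\beta}\sum_{i:X_i\in\C}\ell(v,Y_i)=(-\beta)\vee\Big(\ln\frac{N_+}{N_-}\wedge\beta\Big),
\]
and an empty cell has value $0$. Let $\C_1(x),\dots,\C_B(x)$ be the cells of $x$ in $B$ independent copies of $MP(\lambda,[0,1]^d)$. The forest is
\begin{equation}\label{forest}
\hat h_n(x)=\frac1B\sum_{b=1}^B\hat c(\C_b(x)).
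\end{equation}
The exponential loss with threshold $\beta/2$ gives $\hat h_n/2$, and hence the same classifier.

Only the tuning is new. We take $\lambda=1/d$, so a tree has $(1+1/d)^d<3$ leaves on average and has no split at all with probability $1/e$. Such a tree is a poor classifier. However, suppose that $x$ is at distance $t$ from a monotone boundary in $s$ variables. Then $s$ well-placed cuts put $\C(x)$ entirely on the correct side, and this happens with probability of order $(t/d)^s$. The leaf then votes correctly with weight $\beta$. A wrong vote of that weight requires a leaf that avoids every observation with the correct label, which is much rarer once $t\gg d\,n^{-1/s}$. A large threshold therefore hands the decision to the few trees that happen to split on the right variables.

\section{Main results}

In this section and in Section \ref{sec:ex},
\[
\lambda=1/d,\qquad m:=\min\{n,\beta,B\}.
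\]
We also set $q:=5/3$ throughout the paper.

\begin{assump}\label{as:f}
There is $\kappa\ge1$ such that $\kappa^{-1}\le f\le\kappa$ on $[0,1]^d$.
\end{assump}

Our basic bound concerns a box on which the label is constant. It assumes nothing about the labels outside that box.

\begin{definition}[Depth]
Let $Q=\prod_{j\in S}Q_j\subseteq[0,1]^S$ be a closed box and $z$ an interior point. Let $\delta_j$ be the distance from $z_j$ to the nearer endpoint of $Q_j$. The depth of $z$ in $Q$ is
\[
D(z,Q):=\prod_{j\in S}\frac{\delta_j}{d}\ \prod_{j\in S:\ Q_j\subset(0,1)}\frac{|Q_j|}{d}.
\]
\end{definition}

\begin{theorem}[Local error bound]\label{th:local}
Suppose that Assumption \ref{as:f} holds, that $|S|=s\ge1$, and that $Y=y$ almost surely on $\{X_S\in Q\}$. Let $U$ be uniform on $[0,1]^{S^c}$ and independent of the forest. For each interior point $z$ of $Q$,
\[
\P\Big(y\,\hat h_n(z,U)\le8^{-s-1}\beta D(z,Q)\Big)\le\frac{c}{|Q|}\big(mD(z,Q)\big)^{-q},
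\]
where $c$ depends only on $s$ and $\kappa$.
\end{theorem}

\begin{definition}[Sparse monotone class]
The class $\M_s$ consists of the distributions that satisfy Assumption \ref{as:f} and $Y=g(X)$, where $g$ depends on at most $s$ variables and is monotone in each of them. The direction of monotonicity may differ between variables.
\end{definition}

\begin{theorem}[Exact rate of the forest]\label{th:rate}
Let $2\le s\le d$. For all $n,\beta,B\ge1$,
\[
c_1\,m^{-1/s}\le\sup_{\M_s}\Err(\hat h_n)\le c_2\,d\,m^{-1/s},
\]
where $c_1>0$ depends only on $s,d$ and $c_2$ depends only on $s,\kappa$. Moreover, every estimator $\hat h$ satisfies $\sup_{\M_s}\Err(\hat h)\ge c_3n^{-1/s}$, where $c_3>0$ depends only on $s$.
\end{theorem}

\begin{remark}
For fixed $d$, one forest with $\beta,B\ge n$ is thus minimax on all the classes $\M_2,\dots,\M_d$. When $d$ grows and $\kappa$ stays bounded, error $\varepsilon$ is reached with $O((d/\varepsilon)^s)$ observations. We do not claim that this dependence on $d$ is optimal.
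\end{remark}

\begin{remark}
The sample size, the threshold and the number of trees enter the rate in the same way. In particular, the worst-case error of one tree does not tend to zero, so Theorem \ref{th:rate} cannot be obtained by comparing the forest with a tree. The theorem concerns only the sign of $\hat h_n$. With such a large threshold, $\hat h_n$ should not be read as an estimate of the log-odds.
\end{remark}

\section{Model selection: the choice of $\lambda$, $\beta$ and $B$}

One might hope to keep the threshold small and recover Theorem \ref{th:rate} by tuning the lifetime. The next result rules this out.

\begin{theorem}[Bounded votes do not adapt]\label{th:bounded}
Let $X$ be uniform on $[0,1]^d$.

(a) Replace $\hat c$ in \eqref{forest} by any leaf rule that is at most $M\ge1$, equals $0$ on empty leaves, and is at most $-1$ on nonempty leaves with $N_+\le(N_++N_-)/4$. For all $\lambda>0$ and $n,B\ge1$, there is $w$ such that, with positive class $\{x_1\le w\}$ and no noise,
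\[
\Err(\hat h_n)\ge c(d)\,M^{-2}n^{-1/d}.
\]

(b) Let $\omega_i(x)\ge0$ be weights with $\sum_i\omega_i(x)\le1$ that depend only on $x,X_1,\dots,X_n$ and independent randomness. Suppose that $\hat h(x)>0$ implies $\sum_i\omega_i(x)\I(Y_i=1)\ge1/4$. Then there are $j$ and an interval $I$ such that, with positive class $\{x_j\in I\}$ and no noise,
\[
\Err(\hat h)\ge2^{-19}n^{-8/d}.
\]
\end{theorem}

Part (a) covers majority votes ($M=1$), the squared loss ($M=2$ after doubling the leaf values) and the logistic loss ($M=\beta$). Its distributions belong to every $\M_s$. For $s<d$, the logistic forest can therefore be minimax on $\M_s$ only if $\beta$ grows polynomially in $n$, whatever the lifetime.

Part (b) covers nearest neighbor rules, nonnegative kernels, and all forests with label-independent partitions that average or take majority votes over their nonempty leaves. To reach a small fixed error on all slabs, these rules need $n\ge e^{cd}$. By Proposition \ref{pr:tree}(b) below, $n=O(d^6)$ suffices for \eqref{forest}.

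With arbitrary noise there may be no box on which the label is constant. A fixed lifetime can still be used, but $\beta$ and $B$ must be larger.

\begin{theorem}[Consistency under arbitrary noise]\label{th:noise}
Fix $d$ and $\lambda>0$, and let $\beta_n,B_n\ge1$. Then $\P(\sgn\hat h_n(X)\ne Y)$ tends to the Bayes risk for every distribution with bounded $f$ if and only if
\[
d\ge2\qquad\text{and}\qquad\min\{\beta_n,B_n\}\,\frac{(\ln n)^{d-1}}{n^2}\to\infty.
\]
\end{theorem}

For $d\ge2$, the choice $\lambda=1/d$ and $\beta=B=n^2$ thus gives one classifier that is consistent for every bounded density and minimax on $\M_2,\dots,\M_d$.

\section{Examples}\label{sec:ex}

We now apply Theorem \ref{th:local} beyond the class $\M_s$. Assumption \ref{as:f} is in force, and $c$ depends only on $s$, $\kappa$ and the noise level, if there is one.

\subsection{Decision trees and local sparsity}

Suppose that $[0,1]^d$ is divided into $K$ boxes of the form $\{x_S\in\Omega\}$ with $|S|=s$. The set $S$ may change from box to box, as it does for the leaves of a decision tree of depth $s$.

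\begin{proposition}\label{pr:tree}
Let $Y=g(X)$.

(a) If $g$ is constant on each box and each box has volume at least $v$, then
\[
\Err(\hat h_n)\le cKv^{-8/5}d^{2s}\,\frac{(1+\ln m)^{s-1}}{m}.
\]

(b) If $s\ge3$ and, on each box, $g$ is a function of $x_S$ that is monotone in each variable, then $\Err(\hat h_n)\le cKd^2m^{-1/s}$.
\end{proposition}

\subsection{General decision boundaries}

Let $g$ depend only on $x_S$, where $|S|=s$. Let $t(z)$ be the sup-norm distance from $z\in[0,1]^S$ to the union of the decision boundary and the faces of $[0,1]^S$. The following condition holds, for example, if one class is convex or has a Lipschitz boundary.

\begin{proposition}\label{pr:rough}
If $Y=g(X)$ and $|\{z:t(z)\le u\}|\le\Gamma u$ for all $u>0$, then $\Err(\hat h_n)\le c\,\Gamma d^{2/3}m^{-1/(3s)}$.
\end{proposition}

\subsection{One-sided noise}

In learning from positive and unlabeled data, a positive case may be recorded as negative, with an unknown probability that depends on all the predictors. Adding an intercept to the forest preserves the minimax rate.

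\begin{proposition}\label{pr:one}
Let $3\le s\le d$, and let $g_0:[0,1]^d\to\{-1,1\}$ depend on at most $s$ variables and be monotone in each. Suppose that $\eta=0$ on $\{g_0=-1\}$ and $\eta\ge\eta_0>0$ on $\{g_0=1\}$. If $n\ge2$, $\beta=2n\ln n$ and $B\ge n$, then
\[
\P\big(\sgn(\hat h_n(X)+2\ln n)\ne g_0(X)\big)\le c\,d\,n^{-1/s}.
\]
\end{proposition}

\subsection{Symmetric noise}

Suppose that the label $g(X)$ is flipped independently with a known probability $\rho<1/2$. Put $\varepsilon=n^{-1/3}$ and $\rho'=\rho+\varepsilon$, and assume $\rho+3\varepsilon<1/2$. We use the corrected loss $(1-\rho')\ell(v,y)-\rho'\ell(v,-y)$ of \citet{natarajan2013}, which is convex in $v$.

\begin{proposition}\label{pr:sym}
With this loss, Theorem \ref{th:local} holds for every box on which $g=y$, with $m$ replaced by $\min\{n^{1/3},\beta/\ln n,B\}$. In particular, if $g$ is as in $\M_s$, $s\ge2$ and $\beta,B\ge n$, then $\Err(\hat h_n)\le c\,d\,n^{-1/(3s)}$.
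\end{proposition}

The exponents in Propositions \ref{pr:rough} and \ref{pr:sym} do not involve $d$, but we do not claim that they are sharp.

\section{Conclusion}

The threshold of a generalized Mondrian forest can replace its lifetime as the parameter that sets the resolution. With the logistic loss, this lets very small, data-independent trees adapt to unknown relevant variables, at the minimax rate for monotone boundaries. Mondrian forests with bounded leaf values cannot do so. Our polynomial rates need noiseless labels or structured noise. It remains open whether any choice of loss gives such adaptation under general margin conditions.

\appendix
\section{Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Below, $\C$ is the cell of the query point in one tree, $N_\pm$ are its counts and $\hat c$ is its value. A bar denotes an average over the $B$ trees. The positive constant $c$ may differ between occurrences. We begin with three lemmas.

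\begin{lemma}\label{le:mom}
Let $u,v>0$, $u+v\le1$ and $W=(E/\lambda)\wedge u+(E'/\lambda)\wedge v$, where $E,E'$ are independent standard exponential variables. Then
\[
\E W^{-q}\le(u+v)^{-q}+3(\lambda+\lambda^2)(u\wedge v)^{1-q},\qquad
\E\big((E/\lambda)\wedge u\big)^{-1/2}\le u^{-1/2}+2\sqrt\lambda.
\]
\end{lemma}

\begin{proof}
If both terms of $W$ are truncated, then $W=u+v$. The event that only the first is truncated contributes at most $\lambda\int_0^\infty(u+t)^{-q}dt=\frac32\lambda u^{1-q}$, and the same holds for the second with $v$. The remaining event contributes at most $\lambda^2\int_0^1t^{1-q}dt=3\lambda^2$. The second claim follows from $\E E^{-1/2}=\sqrt\pi$.
\end{proof}

\begin{lemma}\label{le:count}
For a fixed cell with $\mu_-(\C)>0$,
\[
\P(N_-=0)\le(n\mu_-(\C))^{-q},\qquad
\E\Big[\sqrt{N_+/N_-}\ \I(N_-\ge1)\Big]\le\sqrt{2\mu_+(\C)/\mu_-(\C)}.
\]
The same bounds hold with the signs exchanged.
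\end{lemma}

\begin{proof}
The first bound follows from $e^{-t}\le t^{-q}$. If $N'\sim Bin(n-1,\mu_-(\C))$, then
\[
\E\frac{N_+}{N_-+1}=n\mu_+(\C)\,\E\frac1{N'+1}\le\frac{\mu_+(\C)}{\mu_-(\C)}.
\]
Now use $1/N_-\le2/(N_-+1)$ for $N_-\ge1$ and Jensen's inequality.
\end{proof}

We call $G\subseteq[0,1]^s$ a lower set if $z\in G$ and $0\le z'\le z$ coordinatewise imply $z'\in G$. For $z\in G$, put
\[
\tau(z)=\sup\{\tau\in[0,1]:(1+\tau)z\in G\},\qquad L(z)=\prod_jz_j.
\]

\begin{lemma}\label{le:int}
For any lower set $G$, $p>1$, $0\le\gamma<1$ and $\varepsilon>0$,
\[
\int_G\min\big\{1,(\varepsilon L(z)^{-\gamma}/\tau(z))^p\big\}\,dz\le c(s,p,\gamma)\,\varepsilon.
\]
\end{lemma}

\begin{proof}
For a unit vector $u$ with positive entries, let $r(u)=\sup\{r:ru\in G\}$. Up to a null set, $G$ consists of the points $z=t\,r(u)u$ with $r(u)>0$ and $0<t<1$. For these points, $dz=r(u)^st^{s-1}dt\,du$ and $\tau(z)\ge1-t$. Put $k(u)=\varepsilon L(r(u)u)^{-\gamma}$. Since $\min\{1,a^p\}\le a$, the integral over $t$ is at most
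\[
2k(u)\int_0^{1/2}t^{s-1-s\gamma}dt+\int_{1/2}^1\min\Big\{1,\Big(\frac{2^sk(u)}{1-t}\Big)^p\Big\}dt\le c\,k(u).
\]
Finally, $\int k(u)r(u)^sdu=s(1-\gamma)\varepsilon\int_GL^{-\gamma}\le s(1-\gamma)^{1-s}\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:local}]
By symmetry, take $y=1$. Write $\tilde Q=Q\times[0,1]^{S^c}$, $D=D(z,Q)$ and $\Delta=\prod_{j\in S}\delta_j\ge D$. Define
\[
I=\I(\C\subseteq\tilde Q),\qquad J=\I(N_+=0),\qquad R=\big(\ln(N_-/N_+)\big)_+\I(N_+\ge1).
\]
If $I=1$, then $N_-=0$ almost surely, so $\hat c=\beta(1-J)$. If $I=0$, then $\hat c\ge-\beta J-R$. Therefore
\begin{equation}\label{decomp}
\hat h_n(z,U)\ge\beta\bar I-\beta\bar J-\bar R.
\end{equation}
Let $\theta=\P(I=1|U)$, which does not depend on $U$. By \eqref{decomp}, the event $\hat h_n(z,U)\le\beta\theta/4$ forces
\[
\bar I\le\theta/2,\qquad\bar J\ge\theta/8\qquad\text{or}\qquad\bar R\ge\beta\theta/8.
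\]

\emph{Analysis of $\bar I$.} By \eqref{cell}, $\theta$ is a product over the endpoints of the $Q_j$. An endpoint in $\{0,1\}$ contributes $1$. Any other endpoint, at distance $u$ from $z_j$, contributes $1-e^{-u/d}\ge u/(2d)$. The farther endpoint of $Q_j$ is at distance at least $|Q_j|/2$. Hence $\theta\ge8^{-s}D$. Chernoff's bound gives
\[
\P(\bar I\le\theta/2)\le e^{-B\theta/8}\le c(BD)^{-q}.
\]

\emph{Analysis of $\bar J$.} Let $H=|\C\cap\tilde Q|$, so that $\mu_+(\C)\ge H/\kappa$. The sides of $\C\cap\tilde Q$ are independent, and Lemma \ref{le:mom} applies to each. For $j\in S$, the moment of order $-q$ is at most $|Q_j|^{-q}+6\delta_j^{1-q}\le7\delta_j^{1-q}/|Q_j|$. For $j\notin S$, after averaging over $U_j$, it is at most
\[
1+\frac6d\int_0^1\big(u\wedge(1-u)\big)^{-2/3}du\le1+\frac{36}d.
\]
All the coordinates outside $S$ together therefore contribute a bounded factor. With Lemma \ref{le:count}, we get
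\begin{equation}\label{void}
\E H^{-q}\le c\,\Delta^{1-q}/|Q|,\qquad\E J\le c\,n^{-q}\Delta^{1-q}/|Q|.
\end{equation}
Markov's inequality and $\Delta\ge D$ give $\P(\bar J\ge\theta/8)\le c(nD)^{-q}/|Q|$.

\emph{Analysis of $\bar R$.} By Lemma \ref{le:mom}, the moment of order $-1/2$ of side $j\in S$ is at most $4|Q_j|^{-1/2}$. For $j\notin S$ we use $W_j^{-1/2}\le W_j^{-q}$. Thus $\E H^{-1/2}\le c|Q|^{-1/2}$. Since $(\ln t)_+^q\le c\sqrt t$, Jensen's inequality and Lemma \ref{le:count} yield $\E\bar R^q\le\E R^q\le c|Q|^{-1/2}$. Hence $\P(\bar R\ge\beta\theta/8)\le c(\beta D)^{-q}/|Q|$.

As $\theta/4\ge8^{-s-1}D$, adding the three bounds proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rate}]
\emph{Upper bound.} Fix $y\in\{-1,1\}$. After reflecting some coordinates, $\{g=y\}=G\times[0,1]^{S^c}$, where $|S|=s$ and $G$ is a lower set. For almost every $z\in G$, both $\tau=\tau(z)$ and $L=L(z)$ are positive, and
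\begin{equation}\label{box}
Q=\prod_{j\in S}\big[0,(1+\tau/2)z_j\big]\subseteq G.
\end{equation}
Here $\delta_j=\tau z_j/2$, $|Q|\ge L$ and $D(z,Q)=(\tau/(2d))^sL$. By Theorem \ref{th:local}, the probability of misclassifying $(z,U)$ is at most
\[
c\big(d\,m^{-1/s}L^{-\gamma}/\tau\big)^{qs},\qquad\gamma=\frac{1+1/q}{s}=\frac8{5s}<1.
\]
Apply Lemma \ref{le:int}, use $f\le\kappa$, and sum over $y$.

\emph{Minimax lower bound.} We use the standard hypercube argument \citep{kt1993}. Let $X$ be uniform and $k=\lceil(2n)^{1/s}\rceil$. Divide $[0,1]^s$ into equal cubes indexed by $\{1,\dots,k\}^s$. Some value of the index sum is shared by at least $k^{s-1}/s$ cubes. Give these cubes independent random signs. Label the cubes with a smaller sum $+1$ and those with a larger sum $-1$. Every such labeling is monotone. With probability at least $(1-nk^{-s})/(sk)\ge1/(2sk)$, the test point falls in a randomly labeled cube that contains no observation. The average error of any estimator is therefore at least $1/(4sk)$.

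\emph{Lower bound for the forest.} Let $X$ be uniform, and let the positive class be $\{x_1+\dots+x_s\le w\}$, with $w<1/4$ to be chosen. Constants $c_w$ may depend on $w,s,d$. For $0<t<w/(4s)$, consider the points $x$ with
\[
w-t\le\sum_{j\le s}x_j\le w,\qquad x_j\ge\frac w{2s}\ \ (j\le s),\qquad\frac14\le x_j\le\frac34\ \ (j>s).
\]
They have label $+1$ and form a set of volume at least $t/c_w$. Fix such an $x$.

In \eqref{cell}, let $u=\max_{j\le s}a_j'$ be attained at $j=i$. Restrict $\C$ to the points $x'$ with $x_i'\ge x_i+3u/4$ and $x_j'\ge x_j-u/(4s)$ for the other $j\le s$. If $u>2t$, these points are all negative. Hence, on $\{u>2t\}$,
\begin{equation}\label{neg}
\mu_-(\C)\ge\frac u4\prod_{j\le s,\,j\ne i}\Big(W_j\wedge\frac u{4s}\Big)\prod_{j>s}W_j
\qquad\text{and}\qquad\mu_-(\C)\ge\frac14\prod_{j\le d}a_j'.
\end{equation}
For $j\le s$ and fixed $v\in(0,1]$, we have $\P(a_j'\le v)\le2v$. Lemma \ref{le:mom} gives $\E W_j^{-q}\le c_w$ for all $j$, so
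\[
\E\Big[\I(a_j'\le v)\Big(W_j\wedge\frac v{4s}\Big)^{-q}\Big]\le2v(4s/v)^q+\E W_j^{-q}\le c_wv^{1-q}.
\]
The law of $a_i'$ has density at most $1$, apart from one atom in $[3/4,1]$. We condition on $a_i'$ in the first bound of \eqref{neg} and sum over $i$ to obtain
\[
\E\big[\mu_-(\C)^{-q}\I(u>2t)\big]\le c_w\sum_{i\le s}\E\big[(a_i')^{s(1-q)-1}\I(a_i'>2t)\big]\le c_wt^{s(1-q)}.
\]
Let $Z=\I(u\le2t\text{ or }N_-=0)$. If $nt^s\ge1$, Lemma \ref{le:count} gives
\[
\E Z\le(4t)^s+c_wn^{-q}t^{s(1-q)}\le c_wt^s.
\]

Next, put
\begin{equation}\label{V}
V=2\sqrt{N_+/N_-}\ \I(N_-\ge1).
\end{equation}
Since $\beta\ge1$ and $1+\ln a\le2\sqrt a$, we have $\hat c+1\le V$ whenever $N_-\ge1$. With $V'=(1-Z)V$, it follows that $\hat h_n(x)+1\le2\beta\bar Z+\overline{V'}$. The second bound of \eqref{neg}, the inequality $\mu_+(\C)\le w$, and Lemmas \ref{le:mom} and \ref{le:count} give $\E V'\le c(d)\sqrt w$. Choose $w$ so that this is at most $1/8$. We bound $\P(\bar Z>1/(4\beta))$ by both Markov's inequality and the union bound, and get
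\[
\P(\hat h_n(x)>0)\le\P\Big(\bar Z>\frac1{4\beta}\Big)+\P\Big(\overline{V'}>\frac12\Big)\le\min\{4\beta,B\}\,c_wt^s+\frac14.
\]
Take $t^s=\varepsilon/\min\{\beta,B\}$, where $\varepsilon=\varepsilon(s,d)\in(0,1)$ is so small that $t<w/(4s)$ and the right side is at most $1/2$. If $\min\{\beta,B\}\le\varepsilon n$, then $nt^s\ge1$ and the error is at least $t/(2c_w)\ge c_1m^{-1/s}$. Otherwise $m\ge\varepsilon n$, and the minimax lower bound gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:bounded}]
(a) Let $r=n^{-1/d}$ and $w=\varepsilon r$ with $\varepsilon\le1/2$, and fix $x$ with $x_1\le w$. Let $\hat p$ be the fraction of positive labels in the leaf, with $\hat p=0$ if it is empty. Put
\[
\alpha=\P(\C\text{ contains an observation}\,|\D_n),\qquad\alpha'=\E(\hat p|\D_n)\le\alpha.
\]
A nonempty leaf has value at most $-1+8M\hat p$. Thus $\hat h_n(x)>0$ requires that some leaves are nonempty and that their average $\hat p$ exceeds $1/(8M)$. Given $\D_n$ and the set of trees with a nonempty leaf, this average has mean $\alpha'/\alpha$. So
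\[
\P(\hat h_n(x)>0|\D_n)\le8M\alpha'/\alpha.
\]

Let $F$ be the event that some $\|X_i-x\|_1\le r$. The unit cube contains a cube with vertex $x$ and side $r/(2d)$, so $\P(F)\ge p_0:=1-\exp(-(2d)^{-d})$. On $F$ we have $\alpha\ge e^{-\lambda r}$.

\emph{Case I: $\lambda r\le1$.} Then $\alpha\ge1/e$ on $F$. By Lemma \ref{le:mom},
\[
\E\alpha'\le\E\min\{1,w/W_1\}\le\sqrt w\,\E W_1^{-1/2}\le\sqrt w(\sqrt2+2\sqrt\lambda)\le4\sqrt\varepsilon.
\]

\emph{Case II: $\lambda r>1$.} On $F$,
\[
\frac{\alpha'}\alpha\le\min\Big\{1,\sum_{i:Y_i=1}e^{\lambda(r-\|X_i-x\|_1)}\Big\}\le\sum_{i:Y_i=1}e^{1-\|X_i-x\|_1/r}.
\]
Indeed, the last sum is at least $1$ if a positive observation lies within distance $r$, and otherwise the comparison holds term by term. Its expectation is at most $e\,nw(2r)^{d-1}=e2^{d-1}\varepsilon$.

In both cases, $\P(\{\hat h_n(x)>0\}\cap F)\le c(d)M\sqrt\varepsilon$. This is at most $p_0/2$ when $\varepsilon$ is a small multiple of $M^{-2}$. Then $\Err(\hat h_n)\ge wp_0/2$.

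(b) Divide $[0,1]$ into $k=\lceil2^8(2n)^{8/d}\rceil\le2^{17}n^{8/d}$ equal intervals. Let $\xi_{ij}$ indicate that the $j$-th coordinates of $X_i$ and $X$ lie in the same interval, and put $\pi_j=\sum_i\omega_i(X)\xi_{ij}$. By the union bound,
\[
\P\Big(\max_i\sum_j\xi_{ij}\ge d/8\Big)\le n2^dk^{-d/8}\le\frac12.
\]
Outside this event, $\sum_j\pi_j<d/8$, so $\pi_j<1/4$ for at least $d/2$ indices $j$. If $\pi_j<1/4$, then $X$ is misclassified in the problem whose positive class is the slab in direction $j$ that contains $X$. The errors in the $dk$ slab problems therefore add up to at least $d/4$, and one of them is at least $1/(4k)$.
\end{proof}

Theorem \ref{th:noise} needs the exact size of the probability that a cell avoids one label. Put $r_n=(\ln n)^{d-1}/n^2$ and $k_0=\lambda^{2d}/(d-1)!$.

\begin{lemma}\label{le:void}
Let $d\ge2$. Suppose that the observations, together with binary marks, are i.i.d., and that $\nu(\cdot)=\P(X_1\in\cdot,\ X_1\text{ is marked})$ has a bounded density $\varphi$. Let $A$ be the probability, given the marked data, that $\C(x)$ contains no marked point. Let $\hat A$ be the fraction of trees in which this occurs. For almost every $x$ with $\varphi(x)>0$,
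\[
\E\nu(\C(x))^{-1/2}<\infty\qquad\text{and}\qquad A/r_n\to k_0/\varphi(x)^2\ \text{ in }L^1.
\]
If $B_nr_n\to\infty$, then $\hat A/r_n$ has the same limit.
\end{lemma}

\begin{proof}
Since $\varphi$ is bounded, for almost every $x$ we have $\nu(Q)/|Q|\to\varphi(x)$ as the diameter of a box $Q\ni x$ tends to zero \citep{jmz}. Fix such an $x$ in the open cube, with $\varphi(x)>0$, and fix $\varepsilon\in(0,1/2)$. Choose $\delta$ smaller than the distance from $x$ to the faces, such that $e^{-\lambda d\delta}\ge1-\varepsilon$ and
\begin{equation}\label{diff}
(1-\varepsilon)\varphi(x)|Q|\le\nu(Q)\le-\ln(1-\nu(Q))\le(1+\varepsilon)\varphi(x)|Q|
\end{equation}
for all boxes $Q\ni x$ with sides at most $\delta$. In this proof, $c$ may depend on everything except $n$. Every cell contains such a box with sides $W_j\wedge\delta$, so $\nu(\C)\ge c|\C|$. Lemma \ref{le:mom} gives the first claim.

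On $(0,\delta)$, the variable $W_j$ has density $\lambda^2we^{-\lambda w}$. For $k\ge1$ and $a>0$,
\begin{equation}\label{logint}
\int_{(0,\delta)^k}\Big(\prod_jw_j\Big)e^{-na\prod_jw_j}dw=\int_0^{\delta^k}ve^{-nav}\frac{\ln^{k-1}(\delta^k/v)}{(k-1)!}dv\sim\frac{(\ln n)^{k-1}}{(k-1)!\,(na)^2}.
\end{equation}
Let $A'$ be the contribution to $A$ of the cells with all sides below $\delta$. Cells with exactly $k$ such sides, $1\le k<d$, contribute $O(n^{-2}(\ln n)^{k-1})$ to $\E A$. Those with none contribute an exponentially small amount. Thus $\E(A-A')=o(r_n)$. By \eqref{diff} and \eqref{logint}, every limit point of $\E A'/r_n$ is $(1+O(\varepsilon))k_0/\varphi(x)^2$.

For fixed cells $\C,\C'$, the covariance of the two indicators of having no marked point is
\[
(1-\nu(\C\cup\C'))^n-(1-\nu(\C))^n(1-\nu(\C'))^n\le n\nu(\C\cap\C')(1-\nu(\C\cup\C'))^{n-1}.
\]
Use the coordinates $u_j=\ln W_j<\ln\delta$ and write $v=|\C|$. The density of $u$ is at most $\lambda^{2d}v^2$, and
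\[
|\C\cap\C'|\le\prod_j(W_j\wedge W_j')=\sqrt{vv'}\,e^{-\|u-u'\|_1/2}.
\]
With $\psi(u)=v^2\sqrt{nv}\,e^{-cnv}$, we obtain
\[
\mathrm{Var}(A')\le c\iint\psi(u)\psi(u')e^{-\|u-u'\|_1/2}du\,du'\le c\int\psi(u)^2du=O\big(n^{-4}(\ln n)^{d-1}\big).
\]
The second step uses $2ab\le a^2+b^2$, and the last uses the substitution in \eqref{logint}. The result is $o(r_n^2)$ because $d\ge2$. Letting $\varepsilon\to0$ proves the $L^1$ limit. The last claim follows from $\E(\hat A-A)^2\le\E A/B_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:noise}]
Let $f_\pm$ be the densities of $\mu_\pm$, and let $\hat A_\pm$ be the fraction of trees with $N_\pm=0$.

\emph{Sufficiency.} With $R$ as in the proof of Theorem \ref{th:local}, we have
\[
\hat h_n(x)\ge\beta_n(\hat A_--\hat A_+)-\bar R.
\]
Suppose $f_+(x)>f_-(x)$, and take a rational $\xi\in(0,1)$ with $f_-(x)+\xi f_+(x)<f_+(x)$. Apply Lemma \ref{le:void} twice. The first time, mark the positive points. The second time, mark all negative points and each positive point with probability $\xi$, which gives a lower bound on $\hat A_-$. For almost every such $x$, there is then $c_x>0$ with $\P(\hat A_--\hat A_+\ge c_xr_n)\to1$. Also, $\E\bar R$ is bounded by Lemmas \ref{le:count} and \ref{le:void}. Since $\beta_nr_n\to\infty$, we get $\P(\hat h_n(x)>0)\to1$. The case $f_+(x)<f_-(x)$ is symmetric, and dominated convergence gives consistency.

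\emph{Necessity.} Let $X$ be uniform and $\eta(x)=(1/2+\varepsilon)\I(x_1\le w)$, with $0<\varepsilon\le1/4$. Fix $x$ in the interior of this slab, outside the null sets of Lemma \ref{le:void}. With $V$ as in \eqref{V}, checking empty, pure and mixed leaves separately gives
\[
\hat h_n(x)+1\le\bar V+\beta_n(\hat A_--\hat A_+)+\hat A_-+\hat A_+.
\]
The last two terms tend to zero in probability, because $\mu_\pm(\C)>0$ almost surely. Since $\mu_+(\C)\le w$ and $\mu_-(\C)\ge|\C|/4$, Lemmas \ref{le:mom} and \ref{le:count} give $\E\bar V\le c(d,\lambda)\sqrt w$. Therefore
\begin{equation}\label{fail}
\P(\hat h_n(x)\le0)\ge\P\big(\beta_n(\hat A_--\hat A_+)\le1/4\big)-2c(d,\lambda)\sqrt w-o(1).
\end{equation}
If the condition of the theorem fails, one of three cases holds along a subsequence, for some $\Lambda<\infty$.

\emph{Case I: $d=1$.} With probability at least $1/16-o(1)$, the nearest observations on the two sides of $x$ are both negative. Then every nonempty leaf contains a negative point, so $\hat A_-\le\hat A_+$.

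\emph{Case II: $d\ge2$ and $B_nr_n\le\Lambda$.} By Jensen's inequality, Lemma \ref{le:void} and $f_-\ge1/4$,
\[
\P(\hat A_-=0)\ge\big(1-\P(N_-=0)\big)^{B_n}\ge e^{-16k_0\Lambda}-o(1).
\]

\emph{Case III: $d\ge2$, $B_nr_n\to\infty$ and $\beta_nr_n\le\Lambda$.} By Lemma \ref{le:void},
\[
\beta_n(\hat A_--\hat A_+)\le\Lambda k_0\big((1/2-\varepsilon)^{-2}-(1/2+\varepsilon)^{-2}\big)+o_P(1).
\]
For small $\varepsilon$, this is below $1/4$ with probability tending to one.

In each case, the lower limit of the first term on the right of \eqref{fail} is at least a positive number that does not depend on $w$ or $x$. Choose $w$ small and integrate over the slab. By Fatou's lemma, the excess risk does not tend to zero.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:tree}]
For any box, $D(z,Q)\ge d^{-2s}|Q|\Delta$, where $\Delta=\prod_j\delta_j$.

(a) Take $Q=\Omega$. Theorem \ref{th:local} bounds the error at $z$ by $c(t/\Delta)^q$, where $t=d^{2s}v^{-8/5}/m\ge1/m$. For $u\ge1/m$, the set $\{z\in\Omega:\Delta\le u\}$ has volume at most $c\,u(1+\ln m)^{s-1}$. Since $q>1$, summing over $u=2^it$, $i\ge0$, gives $c\,t(1+\ln m)^{s-1}$ for each box.

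(b) Fix a box and a label. Put the origin at the corner of $\Omega$ for which this label occupies a lower set, and use \eqref{box} in these coordinates. The error at $z$ is at most $c(d^2m^{-1/s}L^{-\gamma}/\tau)^{qs}$ with $\gamma=(2+1/q)/s=13/(5s)<1$. Lemma \ref{le:int} gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:rough}]
Apply Theorem \ref{th:local} to the cube with center $z$ and side $t=t(z)$. It has $|Q|=t^s$ and $D(z,Q)=2^{-s}(t/d)^{2s}$. The error at $z$ is thus at most $c(t_0/t)^{3sq}$, where $t_0=d^{2/3}m^{-1/(3s)}$. Sum over the sets $\{t(z)\le2^it_0\}$, $i\ge0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:one}]
Here $m=n$. We use the boxes \eqref{box} for $g_0$. On $\{g_0=-1\}$, an error means $-\hat h_n<\beta/n$. Its probability obeys the bound of Theorem \ref{th:local} if $nD\ge8^{s+1}$, and otherwise that bound is trivial after enlarging $c$. This class therefore contributes at most $c\,d\,n^{-1/s}$, as in Theorem \ref{th:rate}.

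On $\{g_0=1\}$, we have $\hat c\ge-\beta J-\ln n$, so an error forces $\bar J\ge1/(2n)$. Since $\mu_+(\C)\ge\eta_0H/\kappa$, the bound \eqref{void} still holds. By Markov's inequality, the error at $z$ is at most
\[
c(n\Delta)^{1-q}/|Q|\le c\big(n^{-1/s}L^{-5/(2s)}/\tau\big)^{2s/3}.
\]
Lemma \ref{le:int} applies because $s\ge3$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:sym}]
Take $y=1$. On a leaf with $N\ge1$ points and positive fraction $\hat p$, the total loss is
\[
N\big[(\hat p-\rho')\ell(v,1)+(1-\rho'-\hat p)\ell(v,-1)\big].
\]
Thus $\hat c=\beta$ if $\hat p\ge1-\rho'$, and $\hat c\ge\ln\varepsilon$ if $\hat p>\rho+2\varepsilon$. Keep $I$ and $H$ from the proof of Theorem \ref{th:local}. Let $J$ now indicate that $N=0$, or $\hat p\le\rho+2\varepsilon$, or both $I=1$ and $\hat p<1-\rho'$. Then
\[
\hat c\ge\beta I-2\beta J-\ln n.
\]

Suppose that $(1-2\rho)H/\kappa\ge3\varepsilon$. Given $\C$ and $N\ge1$, the mean of $\hat p$ is at least $\rho+3\varepsilon$, and it equals $1-\rho$ if $I=1$. By Hoeffding's inequality,
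\[
\P(J=1|\C)\le2\E\big(e^{-2N\varepsilon^2}\big|\C\big)\le2e^{-n\varepsilon^2H/\kappa}\le c(\varepsilon/H)^q.
\]
For smaller $H$, the last bound is trivial. So \eqref{void} holds with $n^{1/3}$ in place of $n$, and $\bar I$ and $\bar J$ are treated as before, with $\theta/16$ as the level for $\bar J$. Finally, $\ln n\ge\beta\theta/8$ can hold only if $(\beta/\ln n)D\le8^{s+1}$, in which case the claimed bound is trivial. The rate follows as in Theorem \ref{th:rate}.
\end{proof}

\end{document}
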